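\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{A short proof of the two-level convergence estimate for R3MG-C}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The R3MG-C preconditioner of Polverino, Feder and Heltai builds coarse spaces for
continuous finite elements of degree $p$ from polynomials of degree $p'\le p$ on
agglomerates of support points. We give a short proof of its two-level convergence
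estimate for the Dirichlet Poisson problem, with a convergent damped Jacobi
smoother and an exact coarse solve. The agglomerates are sorted into the cubes of a
lattice, and the Poincar\'e inequality is applied once on each cube. No stable
decomposition, trace inequality or hypothesis on the shape of the agglomerates is
needed. On shape-regular, quasi-uniform meshes of multilinear quadrilaterals or
hexahedra with Gauss--Lobatto--Legendre nodes, the argument gives the stronger bound
$\norm{E}_A^2\le 1-C(p'+1)^2h^2/(p^4H^2c^D)$ for the error propagation operator.
Here $h$ is the mesh size, $H$ the largest agglomerate diameter, and $c^D$ the
smoother constant. On affine simplices the same holds with an unspecified
dependence on $p$, as in the original estimate.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The linear systems produced by high-order finite elements are a demanding test for
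algebraic multigrid, whose usual coarse spaces were devised for low-order methods.
Polverino, Feder and Heltai~\cite{PFH} address this with the preconditioner R3MG-C.
It groups the support points into agglomerates by means of an R-tree, and uses a
tensor-product polynomial of degree $p'$ on each group. For $p'=0$ this is the coarse
space of Nicolaides~\cite{Nicolaides}.

The main theoretical result of~\cite{PFH} concerns the two-level method for the
Poisson problem, with damped Jacobi smoothing. The mesh is shape-regular and
quasi-uniform, and its elements are multilinear quadrilaterals or hexahedra of degree
$p$ with Gauss--Lobatto--Legendre (GLL) nodes. For $1\le p'\le p$, and under
admissibility conditions on the agglomerates, the result reads
\begin{equation}\label{eq:PFH}
\norm{E}_A^2\le 1-\frac{C}{p^{2d+8}\frac{H^3}{h^3}
\bigl(1+{p'}^{-2}+L^2p^d\bigr)\bigl(1+L^2\frac Hh\bigr)c^D}.
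\end{equation}
For $p'=0$ the term ${p'}^{-2}$ is replaced by $1$. Here $E$ is the error propagation
operator, $d=2,3$ the dimension, $h$ the mesh size, $H$ the largest agglomerate
diameter, $L$ the largest number of points in an agglomerate, and $c^D$ the smoother
constant.

The contribution of this note is a short proof of~\eqref{eq:PFH}. The argument
of~\cite{PFH} follows the subspace-correction framework of~\cite{XZ}: a function is
cut into one piece per agglomerate, and the energy of every piece is estimated. This
calls for trace inequalities on interfaces, a stable decomposition, and a separate
treatment of the interior and the boundary layer of each agglomerate. We omit all
these steps. (The stable decomposition is in fact not uniform under mesh refinement;
see Remark~\ref{rem:decomposition}.)

Instead, we approximate the whole function in the norm defined by the diagonal of the
stiffness matrix. This norm is a weighted sum over nodes, so jumps between
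agglomerates cost nothing. Each agglomerate fits in a cube of side $2H$ with corners
in $H\mathbb Z^d$, and all agglomerates assigned to one cube receive the \emph{same}
constant, the mean value over that cube. The Poincar\'e inequality on cubes then
yields~\eqref{eq:PFH}. If the mean is replaced by a polynomial, the same computation
gives, on the same meshes and for $0\le p'\le p$,
\begin{equation}\label{eq:main}
\norm{E}_A^2\le 1-\frac{C\,(p'+1)^2}{p^{4}\frac{H^2}{h^2}\,c^D}.
\end{equation}
Both bounds hold for every partition of the support points, so the admissibility
conditions~\cite[Assumptions~2]{PFH} can be dropped.

Our tools are classical. The reduction of two-level convergence to a weak
approximation property goes back to Brandt~\cite{Brandt} and to Ruge and
St\"uben~\cite{RS}; see~\cite{KSA} for a recent use with spectral coarse spaces. The
closest earlier argument is that of Van\v{e}k, Brezina and Mandel~\cite{VBM}, who
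verify this property for low-order elements by the Poincar\'e inequality on one ball
around each aggregate, assuming that the balls have bounded overlap. Coverings play a
similar role for polytopic discontinuous Galerkin methods~\cite{CGH}, and uniform
grids are laid over unstructured meshes in~\cite{Xu}. Here, sharing one polynomial
among all the agglomerates of a lattice cube makes an overlap hypothesis unnecessary.

Polynomial coarse spaces on aggregates were also studied by Edwards and
Bridson~\cite{EB}, who point out that such spaces inherit the bounds known for
piecewise constants. We use this observation too. For a different preconditioner,
with a suitably penalized discontinuous Galerkin auxiliary space, Badia and
Manyer~\cite{BM} prove a condition number bound $O(H^2/h^2)$ for star-shaped
agglomerates, with constants depending on the polynomial degrees.

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:method} recalls the
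two-level method. In Section~\ref{sec:analysis} we prove~\eqref{eq:PFH},
then~\eqref{eq:main} and the local estimates of~\cite{PFH}, and finally the
counterpart for simplices.

\section{Notation and model problem}\label{sec:model}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain and let
$f\in L^2(\Omega)$. We seek $u\in H_0^1(\Omega)$ with
$\int_\Omega\nabla u\cdot\nabla v=\int_\Omega fv$ for all $v\in H^1_0(\Omega)$. The
polynomials of degree at most $n$ in each variable form the space $\mathcal Q^n$, and
those of total degree at most $n$ form $\mathbb P^n$.

\subsection{Meshes and finite element spaces}

Let $\mathcal T_h$ be a conforming mesh of $\Omega$ with largest element diameter $h$.
Until Section~\ref{sec:simplices}, each element $\tau$ is the image of
$\hat\tau=(-1,1)^d$ under a multilinear bijection $F_\tau$.

\begin{assumptions}[Fine mesh]\label{ass:mesh}
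The mesh is shape-regular and quasi-uniform: for a fixed $\gamma$, the Jacobian
matrices satisfy $\norm{F_\tau'}\le\gamma h$ and $\norm{(F_\tau')^{-1}}\le\gamma/h$
on $\hat\tau$, for all $\tau\in\mathcal T_h$.
\end{assumptions}

Unless stated otherwise, $C$ denotes a positive constant depending only on $d$ and
$\gamma$, and $a\lesssim b$ means $a\le Cb$. For $p\ge1$ put
\[
W=\{w\in C^0(\bar\Omega): w\circ F_\tau\in\mathcal Q^p
\text{ for all }\tau\in\mathcal T_h\},\qquad V=W\cap H_0^1(\Omega).
\]
The set $\mathcal N\subset\bar\Omega$ of support points consists of the images of the
tensor-product GLL nodes. The Lagrange basis of $W$ is $\{\phi_x\}_{x\in\mathcal N}$,
and $\phi_x$ vanishes on $\tau$ unless $x\in\bar\tau$. We identify $v\in V$ with the
vector of its values on $\mathcal N\cap\Omega$. If $A$ is the stiffness matrix and
$D=\diag(A)$, then
\begin{equation}\label{eq:norms}
\norm{v}_A^2=|v|_{H^1(\Omega)}^2,\qquad
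\norm{v}_D^2=\sum_{x\in\mathcal N\cap\Omega}v(x)^2\,|\phi_x|_{H^1(\Omega)}^2 .
\end{equation}

\section{Two-level preconditioner}\label{sec:method}

Let $\mathcal P_1,\dots,\mathcal P_J$ be any partition of $\mathcal N$ into nonempty
sets. Both the cell-based and the point-based R-tree strategies of~\cite{PFH} produce
such a partition. As in that paper, the agglomerate $\Omega_i$ is the union of the
elements whose closure meets $\mathcal P_i$, and
\[
H_i=\diam\Omega_i,\qquad H=\max_iH_i,\qquad l_i=\#\mathcal P_i,\qquad L=\max_il_i .
\]
Every element lies in some $\Omega_i$, so $H\ge h$. The coarse space of degree
$p'\ge0$ is
\[
V^c=\Bigl\{\sum_{i=1}^J\ \sum_{x\in\mathcal P_i\cap\Omega}q_i(x)\phi_x\ :\
q_1,\dots,q_J\in\mathcal Q^{p'}\Bigr\}\subset V .
\]
The bounding boxes used in~\cite{PFH} select a basis of $\mathcal Q^{p'}$ for each
$i$, and have no further effect on this space.

Let $\Pi_c$ be the $A$-orthogonal projection onto $V^c$, let $\rho$ be the spectral
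radius of $D^{-1}A$, and fix $0<\omega<2/\rho$. The error propagation operator and the
smoother constant are
\[
E=(I-\omega D^{-1}A)(I-\Pi_c),\qquad c^D=\frac1{\omega(2-\omega\rho)} .
\]

\section{Convergence analysis}\label{sec:analysis}

Two lemmas prepare the proof. The first is the classical reduction to a weak
approximation property~\cite{Brandt,RS}.

\begin{lemma}\label{lem:twolevel}
Let $K\ge1$. If for every $v\in V$ there is $v_c\in V^c$ with
$\norm{v-v_c}_D^2\le K\norm{v}_A^2$, then $\norm{E}_A^2\le1-1/(Kc^D)$.
\end{lemma}

\begin{proof}
Given $u\in V$, put $v=(I-\Pi_c)u$ and $r=D^{-1}Av$. Since $v$ is $A$-orthogonal to
$V^c$,
\[
\norm{v}_A^2=v^TA(v-v_c)=r^TD(v-v_c)\le\sqrt K\,\norm{r}_D\norm{v}_A ,
\]
so $\norm{r}_D^2\ge\norm{v}_A^2/K$. Using $\norm{r}_A^2\le\rho\norm{r}_D^2$, we get
\[
\norm{Eu}_A^2=\norm{v}_A^2-2\omega\norm{r}_D^2+\omega^2\norm{r}_A^2
\le\norm{v}_A^2-\frac{\norm{r}_D^2}{c^D}
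\le\Bigl(1-\frac1{Kc^D}\Bigr)\norm{v}_A^2 .
\]
The matrix $D^{-1}A$ has unit diagonal, so $c^D\ge\rho\ge1$ and the factor in
parentheses is nonnegative. Finally, $\norm{v}_A\le\norm{u}_A$.
\end{proof}

The second lemma compares the nodal sum in~\eqref{eq:norms} with an $L^2$ norm. It
uses the standard inverse inequality and the standard norm equivalence for GLL
quadrature~\cite{CQ,CHQZ}. With $\xi$ running over the GLL nodes of $\hat\tau$ and
$m_\xi$ denoting their weights, these state that for all $w\in\mathcal Q^p$
\begin{gather}
|w|_{H^1(\hat\tau)}^2\lesssim p^4\norm{w}_{L^2(\hat\tau)}^2,\label{eq:inverse}\\
\norm{w}_{L^2(\hat\tau)}^2\le\sum_\xi m_\xi\,w(\xi)^2
\le3^d\norm{w}_{L^2(\hat\tau)}^2 .\label{eq:GLL}
\end{gather}

\begin{remark}
For completeness we recall why these hold. Let $\psi_k$ be the orthonormal Legendre
polynomials on $(-1,1)$. Since $\norm{\psi_k'}_{L^2}^2=k(k+\frac12)(k+1)$, we have
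$\sum_{k\le p}\norm{\psi_k'}_{L^2}^2\lesssim p^4$, and the Cauchy--Schwarz inequality
gives~\eqref{eq:inverse} for each partial derivative. The one-dimensional GLL rule is
exact up to degree $2p-1$, and its $p+1$ weights are
$(2p+1)/\bigl(p(p+1)\psi_p(\xi)^2\bigr)$. The discrete Gram matrix of
$\psi_0,\dots,\psi_p$ is therefore $\diag(1,\dots,1,2+1/p)$, and tensor products
give~\eqref{eq:GLL}.
\end{remark}

\begin{lemma}\label{lem:diagonal}
Let $\mathcal S\subset\mathcal N$, and let $G$ be a cube containing every element
whose closure meets $\mathcal S$. Under Assumptions~\ref{ass:mesh},
\[
\sum_{x\in\mathcal S}w(x)^2\,|\phi_x|_{H^1(\Omega)}^2
\lesssim\frac{p^4}{h^2}\norm{w}_{L^2(G\cap\Omega)}^2\qquad\text{for all }w\in W .
\]
\end{lemma}

\begin{proof}
Let $\hat\phi_\xi$ be the Lagrange basis on $\hat\tau$. The left inequality
in~\eqref{eq:GLL} gives $\norm{\hat\phi_\xi}_{L^2(\hat\tau)}^2\le m_\xi$.
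By~\eqref{eq:inverse} and the right inequality in~\eqref{eq:GLL}, every
$\hat w\in\mathcal Q^p$ satisfies
\begin{equation}\label{eq:reference}
\sum_\xi\hat w(\xi)^2\,|\hat\phi_\xi|_{H^1(\hat\tau)}^2
\lesssim p^4\sum_\xi m_\xi\,\hat w(\xi)^2
\lesssim p^4\norm{\hat w}_{L^2(\hat\tau)}^2 .
\end{equation}
Up to constants, the map $F_\tau$ multiplies squared $H^1$ seminorms by $h^{d-2}$ and
squared $L^2$ norms by $h^d$. Hence
\[
\sum_{x\in\mathcal N\cap\bar\tau}w(x)^2\,|\phi_x|_{H^1(\tau)}^2
\lesssim\frac{p^4}{h^2}\norm{w}_{L^2(\tau)}^2 .
\]
Sum over the elements $\tau\subset G$. For $x\in\mathcal S$, the function $\phi_x$
vanishes on all other elements.
\end{proof}

\subsection{The estimate from piecewise constants}\label{sec:constants}

\begin{theorem}\label{thm:constants}
Under Assumptions~\ref{ass:mesh}, for every partition of $\mathcal N$ and every
$p'\ge0$,
\begin{equation}\label{eq:constants}
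\norm{E}_A^2\le1-\frac{C}{p^4\frac{H^2}{h^2}\,c^D}.
\end{equation}
In particular, \eqref{eq:PFH} and its version for $p'=0$ hold.
\end{theorem}

\begin{proof}
Consider the cubes $G_z=Hz+[0,2H]^d$, $z\in\mathbb Z^d$. Almost every point of
$\mathbb R^d$ lies in exactly $2^d$ of them. Each $\Omega_i$ is contained in
$a_i+[0,H]^d$ for some $a_i\in\mathbb R^d$, and hence in $G_{z(i)}$, where
$z(i)=\lfloor a_i/H\rfloor$ componentwise. Let $\mathcal S_z$ be the union of the sets
$\mathcal P_i\cap\Omega$ with $z(i)=z$. The sets $\mathcal S_z$ are disjoint and cover
$\mathcal N\cap\Omega$.

Extend $v\in V$ by zero to a function in $H^1(\mathbb R^d)$, and let $q_z$ be the
constant function equal to the mean of $v$ over $G_z$. The Poincar\'e inequality on a
cube gives
\begin{equation}\label{eq:poincare}
\norm{v-q_z}_{L^2(G_z)}^2\lesssim H^2|v|_{H^1(G_z)}^2 .
\end{equation}
Let $v_c\in V^c$ be the coarse function that uses the polynomial $q_{z(i)}$ on
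$\mathcal P_i$. Apply Lemma~\ref{lem:diagonal} to $\mathcal S_z$, $G_z$ and
$w=(v-q_z)|_{\bar\Omega}\in W$, and then use~\eqref{eq:poincare}:
\begin{equation}\label{eq:chain}
\begin{aligned}
\norm{v-v_c}_D^2
&=\sum_z\sum_{x\in\mathcal S_z}\bigl(v(x)-q_z(x)\bigr)^2|\phi_x|_{H^1(\Omega)}^2
\lesssim\frac{p^4}{h^2}\sum_z\norm{v-q_z}_{L^2(G_z)}^2\\
&\lesssim p^4\frac{H^2}{h^2}\sum_z|v|_{H^1(G_z)}^2
=2^dp^4\frac{H^2}{h^2}\norm{v}_A^2 .
\end{aligned}
\end{equation}
Lemma~\ref{lem:twolevel} now gives~\eqref{eq:constants}. Since $p\ge1$ and $H\ge h$,
the denominator in~\eqref{eq:constants} is at most the one in~\eqref{eq:PFH}, also in
the version for $p'=0$.
\end{proof}

This completes the proof of~\eqref{eq:PFH}. The next remark, which is not used
elsewhere, explains why the stable decomposition had to be avoided.

\begin{remark}\label{rem:decomposition}
For $u\in V$ let $u_i=\sum_{x\in\mathcal P_i}u(x)\phi_x$. Lemma~5 of~\cite{PFH} asserts
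that $\sum_i|u_i|_{H^1(\Omega)}^2\le C_2|u|_{H^1(\Omega)}^2$, with $C_2$ bounded in
terms of $p$, $H/h$ and $L$. However, $u_i\in H_0^1(\Omega)$ is supported in a cube of
side $H$, and at most $(p+1)^d$ of the $u_i$ are nonzero on any element. Friedrichs'
inequality therefore gives
\[
\norm{u}_{L^2(\Omega)}^2\le(p+1)^d\sum_i\norm{u_i}_{L^2(\Omega)}^2
\le(p+1)^dH^2\sum_i|u_i|_{H^1(\Omega)}^2 .
\]
Take uniform Cartesian meshes, agglomerated into blocks with a fixed number of cells,
and let $u$ interpolate a fixed nonzero function in $C_c^\infty(\Omega)$. As $h\to0$
with $p$ fixed, $H/h$ and $L$ stay bounded, while $C_2$ must grow at least like
$H^{-2}$. The proof in~\cite{PFH} bounds the energy of the sum of the local constant
parts, where the sum of their energies is needed. Theorem~\ref{thm:constants} shows
that the final estimate~\eqref{eq:PFH} is nevertheless correct.
\end{remark}

\subsection{The gain from higher order polynomials}\label{sec:higher}

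To see the effect of $p'$, it suffices to replace~\eqref{eq:poincare} by the usual
estimate for truncated Legendre series (cf.~\cite{CQ}). Its case $n=0$
is~\eqref{eq:poincare} itself.

\begin{lemma}\label{lem:legendre}
Let $G$ be a cube of side $2s$, let $v\in H^1(G)$, and let $q$ be the
$L^2(G)$-projection of $v$ onto $\mathbb P^n$, $n\ge0$. Then
\[
\norm{v-q}_{L^2(G)}^2\le\frac{d\,s^2}{(n+1)^2}\,|v|_{H^1(G)}^2 .
\]
\end{lemma}

\begin{proof}
By scaling and density we may take $G=[-1,1]^d$ and $v$ a polynomial, say
$v(y)=\sum_\alpha c_\alpha\prod_j\psi_{\alpha_j}(y_j)$. Legendre's equation gives
$\int_{-1}^1(1-t^2)\psi_k'\psi_m'\,dt=k(k+1)\delta_{km}$. Since
$\sum_j\alpha_j^2\ge|\alpha|^2/d$, where $|\alpha|=\sum_j\alpha_j$, we obtain
\[
|v|_{H^1(G)}^2\ge\sum_j\int_G(1-y_j^2)(\partial_jv)^2
=\sum_\alpha c_\alpha^2\sum_j\alpha_j(\alpha_j+1)
\ge\frac{(n+1)^2}{d}\sum_{|\alpha|>n}c_\alpha^2 .
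\]
The last sum equals $\norm{v-q}_{L^2(G)}^2$.
\end{proof}

\begin{theorem}\label{thm:higher}
Under Assumptions~\ref{ass:mesh}, estimate~\eqref{eq:main} holds for every partition
of $\mathcal N$ and all $0\le p'\le p$.
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:constants}, let $q_z$ be the $L^2(G_z)$-projection of
$v$ onto $\mathbb P^{p'}$. Then $v_c\in V^c$, because
$\mathbb P^{p'}\subset\mathcal Q^{p'}$. The components of $F_\tau$ belong to
$\mathcal Q^1$, so $q_z\circ F_\tau\in\mathcal Q^{p'}\subset\mathcal Q^p$, and
$(v-q_z)|_{\bar\Omega}$ still lies in $W$. With Lemma~\ref{lem:legendre} in place
of~\eqref{eq:poincare}, the chain~\eqref{eq:chain} gives the hypothesis of
Lemma~\ref{lem:twolevel} with $K=Cp^4H^2/\bigl((p'+1)^2h^2\bigr)$. Taking $C\ge4$
ensures $K\ge1$.
\end{proof}

Theorems~2 and~3 of~\cite{PFH} are local statements. For
$v_i\in V_i=\Span\{\phi_x:x\in\mathcal P_i\}$ they bound the quantity
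\[
\norm{v_i-Q_iv_i}_{D_i}^2=\min_{q\in\mathcal Q^{p'}}\
\sum_{x\in\mathcal P_i\cap\Omega}\bigl(v_i(x)-q(x)\bigr)^2|\phi_x|_{H^1(\Omega)}^2
\]
by a constant times
$p^{4+d}(H_i/h)^2(1+l_i^2p^d+{p'}^{-2})\,|v_i|_{H^1(\Omega_i)}^2$, again with $1$ in
place of ${p'}^{-2}$ if $p'=0$. We did not need these statements, but a single cube
gives them in a stronger form.

\begin{corollary}\label{cor:local}
Under Assumptions~\ref{ass:mesh}, for $0\le p'\le p$ and $v_i\in V_i$,
\[
\norm{v_i-Q_iv_i}_{D_i}^2
\le C\,\frac{p^4}{(p'+1)^2}\,\frac{H_i^2}{h^2}\,|v_i|_{H^1(\Omega_i)}^2 .
\]
If $v_i$ does not vanish on $\partial\Omega$, then $C$ may also depend on $\Omega$.
\end{corollary}

\begin{proof}
Extend $v_i$ to $\tilde v\in H^1_{\rm loc}(\mathbb R^d)$ with
$|\tilde v|_{H^1(\mathbb R^d)}\le C|v_i|_{H^1(\Omega)}=C|v_i|_{H^1(\Omega_i)}$. If
$v_i\in V$, extension by zero does this. Otherwise, subtract the mean over $\Omega$,
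apply a bounded extension operator $H^1(\Omega)\to H^1(\mathbb R^d)$
\cite[Chapter~VI]{Stein}, and add the mean back; the bound follows from the
Poincar\'e inequality on $\Omega$. Choose a closed cube $G\supset\Omega_i$ of side
$H_i$, and let $q$ be the $L^2(G)$-projection of $\tilde v$ onto $\mathbb P^{p'}$.
Apply Lemma~\ref{lem:diagonal} to $v_i-q\in W$ with
$\mathcal S=\mathcal P_i\cap\Omega$, and then Lemma~\ref{lem:legendre} to $\tilde v$.
\end{proof}

\subsection{Simplicial elements}\label{sec:simplices}

Now let $\hat\tau$ be a reference simplex, let the maps $F_\tau$ be affine, and define
$W$ with $\mathbb P^p$ in place of $\mathcal Q^p$. The reference nodes may be any set
that gives a conforming Lagrange basis. The definition of $V^c$ is unchanged. As
$\mathbb P^p$ is finite-dimensional, there is a number $\Lambda_p\ge p^4$, depending
only on the reference element and its nodes, such that
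\begin{equation}\label{eq:simplex}
\sum_\xi\hat w(\xi)^2\,|\hat\phi_\xi|_{H^1(\hat\tau)}^2
\le\Lambda_p\norm{\hat w}_{L^2(\hat\tau)}^2\qquad\text{for all }\hat w\in\mathbb P^p .
\end{equation}

\begin{theorem}\label{thm:simplex}
On affine simplicial meshes satisfying Assumptions~\ref{ass:mesh}, for every partition
of $\mathcal N$ and all $0\le p'\le p$,
\[
\norm{E}_A^2\le1-\frac{C\,(p'+1)^2}{\Lambda_p\frac{H^2}{h^2}\,c^D}.
\]
\end{theorem}

\begin{proof}
Using~\eqref{eq:simplex} instead of~\eqref{eq:reference} gives
Lemma~\ref{lem:diagonal} with $\Lambda_p$ in place of $p^4$. Affine maps preserve total
degree, so $W$ contains the restrictions to $\bar\Omega$ of all polynomials in
$\mathbb P^{p'}$. The proof of Theorem~\ref{thm:higher} then applies with the same
substitution.
\end{proof}

The simplicial estimate of~\cite[Section~5.3]{PFH} is
\[
\norm{E}_A^2\le1-\frac{C(p)}{p^{d+4}\frac{H^3}{h^3}
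\bigl(1+{p'}^{-2}+L^2p^{2d}\bigr)\bigl(1+L^2p^d\frac Hh\bigr)c^D},
\]
with an unspecified $C(p)>0$. It follows from Theorem~\ref{thm:simplex} with
$C(p)=C/\Lambda_p$.

\section{Conclusions and outlook}

On shape-regular, quasi-uniform meshes, the two-level estimate for R3MG-C follows from
the classical weak approximation argument, one inequality on the reference element,
and the Poincar\'e inequality on a lattice of cubes. The agglomerates enter only
through their largest diameter. For $p'\le p$, the resulting bound depends on the
coarse space through the single length $H/(p'+1)$, which quantifies how a higher coarse
degree offsets larger agglomerates. We do not claim that the factor $p^4$ is optimal.
Like the analysis in~\cite{PFH}, ours covers two levels and Jacobi smoothing, and does
not address the Chebyshev-accelerated V-cycle used in the experiments there.

\begin{thebibliography}{99}

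\bibitem{BM}
S.~Badia and J.~Manyer.
Geometric multigrid preconditioners for conforming finite element methods on
arbitrarily agglomerated meshes. arXiv:2611.06012, 2026.

\bibitem{Brandt}
A.~Brandt.
Algebraic multigrid theory: the symmetric case.
\emph{Appl. Math. Comput.}, 19:23--56, 1986.

\bibitem{CGH}
A.~Cangiani, E.~H. Georgoulis, and P.~Houston.
$hp$-version discontinuous Galerkin methods on polygonal and polyhedral meshes.
\emph{Math. Models Methods Appl. Sci.}, 24:2009--2041, 2014.

\bibitem{CHQZ}
C.~Canuto, M.~Y. Hussaini, A.~Quarteroni, and T.~A. Zang.
\emph{Spectral Methods: Fundamentals in Single Domains}. Springer, 2006.

\bibitem{CQ}
C.~Canuto and A.~Quarteroni.
Approximation results for orthogonal polynomials in Sobolev spaces.
\emph{Math. Comp.}, 38:67--86, 1982.

\bibitem{EB}
E.~Edwards and R.~Bridson.
The discretely-discontinuous Galerkin coarse grid for domain decomposition.
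arXiv:1504.00907, 2015.

\bibitem{KSA}
O.~A. Krzysik, B.~S. Southworth, and H.~Al~Daas.
Two-level convergence of algebraic multigrid with overlapping smoothers and spectral
coarse grids. arXiv:2606.18404, 2026.

\bibitem{Nicolaides}
R.~A. Nicolaides.
Deflation of conjugate gradients with applications to boundary value problems.
\emph{SIAM J. Numer. Anal.}, 24:355--365, 1987.

\bibitem{PFH}
D.~Polverino, M.~Feder, and L.~Heltai.
R3MG-C: a high-order algebraic-geometric multilevel preconditioner for continuous
finite element discretizations. arXiv:2607.28235, 2026.

\bibitem{RS}
J.~W. Ruge and K.~St\"uben.
Algebraic multigrid. In S.~F. McCormick, editor, \emph{Multigrid Methods},
pages 73--130. SIAM, 1987.

\bibitem{Stein}
E.~M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}.
Princeton University Press, 1970.

\bibitem{VBM}
P.~Van\v{e}k, M.~Brezina, and J.~Mandel.
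Convergence of algebraic multigrid based on smoothed aggregation.
\emph{Numer. Math.}, 88:559--579, 2001.

\bibitem{Xu}
J.~Xu.
The auxiliary space method and optimal multigrid preconditioning techniques for
unstructured grids. \emph{Computing}, 56:215--235, 1996.

\bibitem{XZ}
J.~Xu and L.~Zikatanov.
Algebraic multigrid methods. \emph{Acta Numer.}, 26:591--721, 2017.

\end{thebibliography}
\end{document}
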